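# Inverse power iteration and a conditional square-root threshold for the least Pareto eigenvalue of a positive definite matrix

Claude

*Autonomous unpublished manuscript*

**Summary**

For a symmetric negative definite matrix of order $n$, the inverse complementarity power iteration method (ICPIM) of Abdi and Shakeri leads to a solution of the eigenvalue complementarity problem (EiCP). Unlike classical inverse iteration, it need not find the eigenvalue closest to zero. We study how well the modulus of that eigenvalue can be approximated. On the Pareto cone, one ICPIM step from each of $n+1$ fixed vectors gives the factor $\sqrt n$. Our main theorem is a matching conditional lower bound. For no fixed $\varepsilon>0$ can a polynomial-time algorithm achieve $n^{1/2-\varepsilon}$, unless $k$-Clique has a randomized fixed-parameter algorithm, which would refute the randomized exponential time hypothesis. On a polyhedral cone with nonempty interior and $p$ inequalities, we obtain the factor $O(\sqrt{n\log 2p})$. Under the same assumption, it follows that $1/4$ is the exact exponent for approximating the largest Euclidean norm on a full-dimensional polytope given by polynomially many inequalities.

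**KEYWORDS**

approximation algorithm, eigenvalue complementarity problem, hardness of approximation, inverse power iteration method, Pareto eigenvalue

## 1 | INTRODUCTION

Eigenvalue problems with complementarity conditions describe the stability of systems under unilateral constraints, such as elastic bodies in contact.[1,2] Given a real $n\times n$ matrix $A$ and a nonzero closed convex cone $K$ with dual cone $K^*$, the EiCP asks for a scalar $\lambda$ and a vector $x\ne0$ with

$$x\in K,\qquad \lambda x-Ax\in K^*,\qquad \langle x,\lambda x-Ax\rangle=0. \tag{1}$$

For symmetric $A$, the solutions are the stationary points of the Rayleigh quotient on $K$.[3] A power iteration for (1) was studied by Pinto da Costa and Seeger.[4] In the work of Abdi and Shakeri,[5] inverse iteration was carried over to (1), each step being a strongly monotone linear complementarity problem (LCP). For symmetric negative definite $A$, and under a Slater condition, they proved that all accumulation points solve (1).

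That theorem leaves open which eigenvalue is found. Put $M=-A$ and

$$R(x)=\frac{x^TMx}{x^Tx},\qquad \mu=\min_{x\in K\setminus\{0\}}R(x). \tag{2}$$

Then $-\mu$ is the $K$-eigenvalue of $A$ closest to zero. It is the natural target of inverse iteration, and it determines the decay rate of the associated dynamical system (Section 5). For the Pareto cone $K=\mathbb R^n_+$, the number $\mu$ is called the least Pareto eigenvalue of $M$.

Computing $\mu$ exactly on the Pareto cone is NP-hard, by the work of Murty and Kabadi.[6] Related work treats exact cone-constrained singular values[7] and certification for random matrices.[8] Much less is known about approximation. The number $\mu^{-1/2}$ is the largest norm on a convex set, so the results of Brieden et al.[9] give a factor of order $n/\log n$ for $\mu$. Their bound is optimal for convex bodies given by oracles. Logarithmic factors are available for centrally symmetric polytopes,[10] but a pointed cone has no such symmetry. The hardness results that we know for norm maximization over explicit polytopes, such as that of Brieden,[11] concern constant or subpolynomial factors.

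We prove the following for symmetric positive definite rational $M$.

1. On the Pareto cone, $n+1$ single ICPIM steps approximate $\mu$ within $\sqrt n$ (Theorem 1).
2. On a rational polyhedral cone with nonempty interior and $p$ inequalities, $\mu$ can be approximated within $O(\sqrt{n\log 2p})$ in polynomial time (Theorem 2).
3. Unless $k$-Clique has a randomized fixed-parameter algorithm, no polynomial-time algorithm achieves $n^{1/2-\varepsilon}$ on the Pareto cone, even for integer matrices with polynomially bounded entries (Theorem 3).

The third statement is the main result. To our knowledge, no polynomial lower bound was previously known under a standard worst-case assumption.

The reduction borrows several ideas. Linear systems of locally consistent distributions go back to Sherali and Adams.[12] Codes and fingerprints were used to create gaps in parameterized problems by Karthik et al.[13] and Lin.[14] Our code is a Gabidulin code.[15] Testing the sparsity of a nonnegative vector against the all-ones vector appears in the works of Jeronimo and Wu[16] and Bassirian et al.[17] Tensoring is a standard way to enlarge gaps. The new points are a linear system whose gap is nearly the square root of its number of principal variables, and a tensor power in which the many auxiliary variables are paid for only once.

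Section 2 collects the tools. The algorithms are given in Section 3 and the lower bound in Section 4. Section 5 contains two applications.

## 2 | PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_M=(x^TMx)^{1/2}$, and $\mathbf 1$ for the all-ones vector. For a nonnegative vector $f$ and a set $S$ of indices, $f(S)$ is the sum of the entries in $S$.

An algorithm approximates $\mu$ within $\gamma$ if it returns $\tilde\mu$ with $\mu\le\tilde\mu\le\gamma\mu$. A randomized algorithm must do so with probability at least $2/3$. Strictly convex rational quadratic programs can be solved exactly in polynomial time.[18]

The $k$-Clique problem asks whether a graph $G$ has $k$ pairwise adjacent vertices. A fixed-parameter algorithm decides it in time $c(k)|G|^{O(1)}$ for a computable function $c$. The assumption $\mathrm{FPT}\ne\mathrm W[1]$ says that no deterministic one exists, and it follows from the exponential time hypothesis.[19] By the same reduction, the randomized exponential time hypothesis excludes a randomized one with bounded error.

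Let $F$ be a finite field of characteristic two. If $\eta_1,\dots,\eta_k\in F$ are linearly independent over $\mathbb F_2$, then the Moore matrix $(\eta_i^{2^{j-1}})_{i,j=1}^k$ is nonsingular.[20] A character of an $\mathbb F_2$-vector space is a homomorphism from its additive group to $\{\pm1\}$.

**Lemma 1** (See the works of Rudelson and Vershynin[21] and Alon et al.[22]). *Let $V$ be an $\mathbb F_2$-vector space with $\nu$ elements, and let $4\le q\le\nu$. Characters $\psi_1,\dots,\psi_m$ of $V$ satisfying*

$$\frac1m\sum_{s=1}^m\Big(\sum_{a\in V}\psi_s(a)f(a)\Big)^2\le 3\|f\|^2+\frac Lq\|f\|_1^2\qquad\forall f\in\mathbb R^V \tag{3}$$

*can be obtained in either of the following ways, where $C$ is an absolute constant.*

*(a) If $q\ge C\ln^4\nu$, then $m=q$ independent uniform characters satisfy (3) with $L=6C\ln^4\nu$, with probability at least $0.9$.*

*(b) A deterministic algorithm, polynomial in $\nu$, gives (3) with $L=1$ and $q\le m\le(2q\log_2\nu)^2$.*

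*Proof.* (a) Let $\Psi=m^{-1/2}(\psi_s(a))$ and $s_0=\lfloor q/(C\ln^4\nu)\rfloor$. We use the restricted isometry theorem for bounded orthonormal systems (Theorem 12.31 of Foucart and Rauhut[23]). With probability at least $1-\nu^{-\ln^3\nu}$, it gives $\|\Psi f\|^2\le\frac32\|f\|^2$ for all $f$ with at most $s_0$ nonzero entries.

Split an arbitrary $f$ into blocks $f^1,f^2,\dots$ of $s_0$ entries, in decreasing order of modulus. Then $\|f^{j+1}\|\le\|f^j\|_1/\sqrt{s_0}$, so

$$\|\Psi f\|\le\sqrt{3/2}\,\big(\|f\|+\|f\|_1/\sqrt{s_0}\big).$$

Squaring gives (3).

(b) The powering construction of Alon et al.[22] gives a list of the stated size with $|m^{-1}\sum_s\psi_s(a)|\le1/q$ for every $a\ne0$. Expanding the square gives (3). □

## 3 | APPROXIMATION BY INVERSE POWER ITERATION

Unless stated otherwise, $M$ is symmetric positive definite. For $d\in\mathbb R^n$, let $v(d)$ be the unique solution to the LCP

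$$v\in K,\qquad Mv-d\in K^*,\qquad\langle v,Mv-d\rangle=0. \tag{4}$$

It minimizes $\frac12v^TMv-d^Tv$ over $K$. One ICPIM step maps $d$ to $v(d)/\|v(d)\|$. Define

$$Q=\{x\in K:\|x\|_M\le1\},\qquad\sigma(d)=\max_{x\in Q}d^Tx,\qquad\rho=\max_{x\in Q}\|x\|=\mu^{-1/2}.$$

**Lemma 2.** *For every $d$,*

$$\sigma(d)=\|v(d)\|_M=\min_{w\in K^*}\|d+w\|_{M^{-1}}.$$

*If $\sigma(d)>0$, then $R(v(d))\le\|d\|^2/\sigma(d)^2$.*

*Proof.* For $x\in Q$ and $w\in K^*$, we have $d^Tx\le(d+w)^Tx\le\|d+w\|_{M^{-1}}$. Let $v=v(d)$. By (4), $d^Tv=\|v\|_M^2$. Hence both ends equal $\|v\|_M$ for $w=Mv-d$ and $x=v/\|v\|_M$, or $x=0$ if $v=0$.

Finally, $\sigma(d)^2=d^Tv\le\|d\|\|v\|$, so $R(v)=\sigma(d)^2/\|v\|^2\le\|d\|^2/\sigma(d)^2$. □

### 3.1 | The Pareto cone

**Algorithm 1** ICPIM with $n+1$ starting vectors

*Initialization:* Solve (4) for $d=e_1,\dots,e_n,\mathbf 1$. Normalize the solution with the least value of $R$, and call it $x_1$.

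*Iteration:* Set $x_{i+1}=v(x_i)/\|v(x_i)\|$.

**Theorem 1.** *Let $K=\mathbb R^n_+$ and let $M$ be symmetric positive definite. Then*

$$\mu\le R(x_i)\le\sqrt n\,\mu\qquad\text{for all } i\ge1.$$

*For rational $M$, the value $R(x_1)$ is computable in polynomial time.*

*Proof.* Every nonzero $d\in K$ has $\sigma(d)\ge\|d\|^2/\|d\|_M>0$. By Lemma 2, the algorithm is well defined and $R(x_{i+1})\le R(x_i)$.

Let $W$ be the largest value of $\sigma(d)/\|d\|$ over the $n+1$ starting vectors. For $x\in Q$,

$$\|x\|^2\le\big(\max_ie_i^Tx\big)\,\mathbf 1^Tx\le\sqrt n\,W^2.$$

Therefore $R(x_1)\le W^{-2}\le\sqrt n/\rho^2=\sqrt n\,\mu$. The initialization consists of $n+1$ strictly convex quadratic programs. □

By Theorem 2 of Abdi and Shakeri,[5] every accumulation point of $\{x_i\}$ solves (1) for $A=-M$. Its eigenvalue thus lies in $[-\sqrt n\mu,-\mu]$.

*Remark 1.* The second-order cone behaves differently. Suppose that $v=v(e_1)$ lies on its boundary, say $v=v_1(1,u)$ with $\|u\|=1$. Since $e_1=v/(2v_1)+(1,-u)/2$, the vector

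$$Mv-\frac{v}{2v_1}=(Mv-e_1)+\tfrac12(1,-u)$$

belongs to $K^*$ and is orthogonal to $v$. One step therefore solves (1) exactly, even if the positive definite matrix $M$ is nonsymmetric. This agrees with the single iterations reported in Tables 2 and 4 of Abdi and Shakeri.[5]

### 3.2 | Polyhedral cones

Let $K=\{x:a_i^Tx\ge0,\ i=1,\dots,p\}$. The starting vectors are now supplied by a convex program. For scalars $\alpha_i$ and vectors $b_i\in\mathbb R^n$ with $\|b_i\|\le\alpha_i$, put

$$a=\sum_i\alpha_ia_i,\qquad N=I-\sum_ib_ia_i^T,\qquad\tau=\big(a^TM^{-1}a+\operatorname{tr}(NM^{-1}N^T)\big)^{1/2}. \tag{5}$$

Let $\tau_*$ be the infimum of $\tau$. Fix an $M$-orthonormal basis $u_1,\dots,u_n$, and let $W$ be the largest value of $\sigma(d)/\|d\|$ over the nonzero vectors $d$ among the $b_i$ and the $\pm Nu_j$.

**Lemma 3.** *Every admissible choice in (5) satisfies $W\le\rho$ and $\rho^2\le\sqrt2\,W\tau$. Moreover,*

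$$\tau_*^2\le120\,n\ln(30p)\,\rho^2.$$

*Proof.* The first inequality is clear. For $x=\sum_j\xi_ju_j\in Q$, we have $\|\xi\|\le1$ and $a_i^Tx\ge0$. Hence

$$\|x\|^2=\sum_i(a_i^Tx)(b_i^Tx)+\sum_j\xi_j(Nu_j)^Tx\le W\Big(a^Tx+\sum_j|\xi_j|\,\|Nu_j\|\Big)\le\sqrt2\,W\tau,$$

because $\sum_j\|Nu_j\|^2=\operatorname{tr}(NM^{-1}N^T)$. In particular, $\tau_*\ge\rho/\sqrt2>0$.

For the last claim, consider the cone

$$\mathcal K=\{(c,S)\in\mathbb R^n\times\mathbb R^{n\times n}:\|S^Ta_i\|\le a_i^Tc\ \text{ for all }i\}.$$

Its dual is the closure of the set of admissible pairs $(\sum_i\alpha_ia_i,\,-\sum_ia_ib_i^T)$. Apply Lemma 2 to $\mathcal K$ and $d=(0,I)$, with $M$ acting on each column. This gives $(c,S)\in\mathcal K$ with

$$c^TMc+\operatorname{tr}(S^TMS)\le1,\qquad\operatorname{tr}S=\tau_*.$$

Let $x=\beta c+S\zeta$, where $\zeta$ is standard Gaussian and $\beta=\sqrt{2\ln(30p)}$. We have three estimates.

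- The probability that $x\notin K$ is at most $pe^{-\beta^2/2}=1/30$.
- Since $\mathbb E\|x\|_M^2\le\beta^2$, the probability that $\|x\|_M^2>30\beta^2$ is at most $1/30$.
- We have $\mathbb E\|x\|^2\ge\|S\|_F^2\ge\tau_*^2/n$ and $\mathbb E\|x\|^4\le3(\mathbb E\|x\|^2)^2$. By the Paley–Zygmund inequality, $\|x\|^2\ge\tau_*^2/(2n)$ with probability at least $1/12$.

As $1/12>2/30$, some $x\in K$ has $\|x\|^2/\|x\|_M^2\ge\tau_*^2/(60n\beta^2)$. □

**Algorithm 2** Approximation on a polyhedral cone

*Initialization:* Find an admissible choice in (5) with $\tau\le2\tau_*$, and put $\kappa=480n\lceil\log_2(30p)\rceil$.

*Evaluation:* Compute $W$ by solving at most $p+2n$ problems (4). Return $\tilde\mu=\min\{W^{-2},\kappa/\tau^2\}$.

**Theorem 2.** *Let $M$ be rational, symmetric, and positive definite. Let $K$ have nonempty interior and be given by $p\ge1$ rational linear inequalities. Then Algorithm 2 runs in deterministic polynomial time and approximates $\mu$ within $\sqrt{2\kappa}=O(\sqrt{n\log2p})$.*

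*Proof.* By Lemma 3, both terms of the minimum are at least $\mu$. Their geometric mean is $\sqrt\kappa/(W\tau)\le\sqrt{2\kappa}\,\mu$.

The initialization minimizes the convex quadratic $\tau^2$ over a product of second-order cones. Linear programming gives a point $x^\circ$ of polynomial bit size with all $a_i^Tx^\circ\ge1$. The zero choice has $\tau^2=\operatorname{tr}M^{-1}$, and every better choice satisfies

$$\sum_i\alpha_i\le a^Tx^\circ\le(\operatorname{tr}M^{-1})^{1/2}\|x^\circ\|_M.$$

Also, $\tau_*^2\ge\rho^2/2\ge1/(2\operatorname{tr}M)$. The ellipsoid method[24] therefore finds a rational admissible choice with $\tau\le2\tau_*$ in polynomial time.

The number $W$ depends only on the directions of the $u_j$, which rational Gram–Schmidt orthogonalization provides. By Lemma 2, $W^2$ is then obtained exactly from quadratic programs. □

## 4 | HARDNESS OF APPROXIMATION

In this section $K$ is the Pareto cone. We turn a graph into a homogeneous linear system. A clique gives a sparse nonnegative solution, whereas without a clique all nonnegative solutions are widely spread.

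### 4.1 | A linear system for cliques

Fix a rational $\varepsilon\in(0,1/3)$. Given a simple graph $G$ and $k\ge2$, put

$$r=2k+1,\qquad\ell=kr,\qquad t=\lceil4\ell/\varepsilon\rceil.$$

Let $q$ be the least power of two such that $q\ge q_0$ and $q^\ell$ is at least the number of vertices. The threshold $q_0=q_0(k,\varepsilon)$ is specified below.

Let $F$ be the field of order $q$, and put $V=F^\ell$ and $\nu=q^\ell$. After adding isolated vertices, we identify the vertex set with $V$. Let $\mathcal E\subset V^2$ be the set of ordered adjacent pairs.

Choose characters $\psi_1,\dots,\psi_m$ of $V$ by Lemma 1. Set $\alpha=2$ in case (a) and $\alpha=3$ in case (b), and define

$$\Lambda=200(2^k+L),\qquad\theta=\frac{\Lambda}{qm}.$$

Since $\ln\nu=\ell\ln q$, there is a computable $q_0$ such that every $q\ge q_0$ satisfies the hypotheses of Lemma 1 and

$$101\Lambda\le q^\varepsilon,\qquad qm\le q^{\alpha+\varepsilon},\qquad2t\le q. \tag{6}$$

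In particular, $1/(qm)\le\theta\le1$.

Identify $V$ with the extension field of $F$ of degree $\ell$. For $c\in V$, let $h_c(a)\in F^r$ consist of the first $r$ coordinates of the product $ca$. These $\nu$ maps form a family $H$ of $F$-linear fingerprints, and

$$\Pr_{h\in H}[h(a)=h(a')]=q^{-r}\qquad(a\ne a'). \tag{7}$$

We apply $h$ to tuples componentwise.

For a $k$-tuple $w$ of vectors over $F$, define

$$P_w(\eta)=\sum_{j=1}^k\eta^{2^{j-1}}w_j,\qquad\eta\in F.$$

The map $P_w$ is additive in $\eta$, and $h(P_w(\eta))=P_{h(w)}(\eta)$. By the nonsingularity of the Moore matrix, arbitrary values of $P_w$ at $k$ points that are independent over $\mathbb F_2$ determine exactly one $w$.

All variables of the system are nonnegative. The *principal variables* are $x(s,\chi)$, where $1\le s\le m$ and $\chi$ is a character of $F$. There are $qm$ of them. The *auxiliary vector* $z$ consists of:

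- a scalar $\omega$;
- a vector $f_\eta$ indexed by $V$, for each $\eta\in F$;
- a vector $g_{ij}$ indexed by $\mathcal E$, for each $1\le i<j\le k$;
- a vector $\pi_h$ indexed by $(F^r)^k$, for each $h\in H$.

The *mass equations* require each of the vectors $x(s,\cdot)$, $f_\eta$, $g_{ij}$, and $\pi_h$ to have sum $\omega$. The other equations, imposed for all values of their indices and all $b,b'\in F^r$, are

$$\pi_h\{y:P_y(\eta)=b\}=f_\eta\{a:h(a)=b\}, \tag{8}$$

$$\pi_h\{y:(y_i,y_j)=(b,b')\}=g_{ij}\{(a,a'):h(a,a')=(b,b')\}, \tag{9}$$

$$q\,x(s,\chi)=\sum_{\eta\in F}\chi(\eta)\sum_{a\in V}\psi_s(a)f_\eta(a). \tag{10}$$

Since $|(F^r)^k|=\nu$, there are at most $\nu^3$ auxiliary variables and at most $\nu^3$ equations.

Let $\delta(x,z)$ be the sum of the absolute residuals of all the equations. It is positively homogeneous and subadditive. The mass equations give $\omega\le\|x\|_1+\delta(x,z)$, and hence

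$$\|z\|_1\le\nu^3\big(\|x\|_1+\delta(x,z)\big). \tag{11}$$

**Lemma 4.** *If $G$ has a $k$-clique, then, for every choice of the characters, the system has a nonnegative solution in which $x$ is a zero-one vector with exactly $m$ ones.*

*Proof.* Let $w\in V^k$ list the clique. Take $\omega=1$, and let $f_\eta$, $g_{ij}$, and $\pi_h$ be unit masses at $P_w(\eta)$, $(w_i,w_j)$, and $h(w)$. Then (8) and (9) hold.

For each $s$, the map $\eta\mapsto\psi_s(P_w(\eta))$ is a character of $F$. By orthogonality, (10) makes $x(s,\cdot)$ the unit mass at that character. □

**Lemma 5.** *Suppose that $G$ has no $k$-clique and that (3) holds. Then all $x,z\ge0$ satisfy*

$$\|x\|\le\sqrt\theta\,\|x\|_1+2qm\,\delta(x,z). \tag{12}$$

*Proof.* Write $\delta=\delta(x,z)$. If $\delta\ge\omega/q$, then

$$\|x\|\le\|x\|_1\le m\omega+\delta\le2qm\delta.$$

By homogeneity, we may thus assume that $\omega=1$ and $\delta<1/q$. Each $f_\eta$, $g_{ij}$, and $\pi_h$ then has sum at most $2$.

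*Step 1. Large entries generate a short list of tuples.* Put

$$S_\eta=\{a\in V:f_\eta(a)\ge2/q\},$$

so that $|S_\eta|\le q$. Let $\mathcal W$ be the set of $w\in V^k$ such that $P_w(\eta)\in S_\eta$ at some $k$ independent points $\eta$. These points and values determine $w$, so $|\mathcal W|\le q^{2k}$. The set $\mathcal W$ does not depend on $h$.

*Step 2. For some $h$, the fingerprints of the list have small mass.* No $w\in\mathcal W$ lists a clique. For each one, choose $i<j$ with $(w_i,w_j)\notin\mathcal E$, and place this pair in a set $N_{ij}$. Then $\sum_{i<j}|N_{ij}|\le q^{2k}$. Summing the relevant equations (9) gives

$$\pi_h(h(\mathcal W))\le\delta+\sum_{i<j}g_{ij}\{(a,a'):h(a,a')\in h(N_{ij})\}.$$

A member of $\mathcal E$ and a member of $N_{ij}$ differ in some component. By (7), their fingerprints agree with probability at most $q^{-r}$. The last sum therefore has average at most $2q^{2k-r}=2/q$ over $h\in H$. Fix $h$ with

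$$\pi_h(h(\mathcal W))\le3/q. \tag{13}$$

*Step 3. Large entries have bounded total mass.* For $y\in(F^r)^k$, let

$$T(y)=\{\eta\in F:P_y(\eta)\in h(S_\eta)\}.$$

Suppose that $|T(y)|>2^{k-1}$. Then $T(y)$ contains $k$ independent points $\eta_i$. Choose $a_i\in S_{\eta_i}$ with $h(a_i)=P_y(\eta_i)$, and let $w$ solve $P_w(\eta_i)=a_i$. Then $w\in\mathcal W$, and $P_{h(w)}$ agrees with $P_y$ at all the $\eta_i$. Hence $y=h(w)$.

Thus $|T(y)|\le2^{k-1}$ outside $h(\mathcal W)$, while $|T(y)|\le q$ always. From (8) and (13),

$$\sum_\eta f_\eta(S_\eta)\le\delta+\sum_y\pi_h(y)|T(y)|\le1+2^k+3.$$

The entries of $f_\eta$ are at most $2$ on $S_\eta$ and less than $2/q$ elsewhere. Consequently,

$$\sum_\eta\|f_\eta\|^2\le2(2^k+4)+4\le8\cdot2^k. \tag{14}$$

*Step 4. The principal variables are spread.* Let $\tilde x$ satisfy (10) exactly for the given $f_\eta$, so that $\|x-\tilde x\|\le1$. Parseval's identity on $F$, together with (3) and (14), gives

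$$\|\tilde x\|^2=\frac1q\sum_\eta\sum_s\Big(\sum_a\psi_s(a)f_\eta(a)\Big)^2\le\frac mq\,(24\cdot2^k+4L).$$

As $m\ge q$, we get

$$\|x\|^2\le2+2\|\tilde x\|^2\le50(2^k+L)\,m/q.$$

The mass equations give $\|x\|_1\ge m-\delta\ge m/2$. Therefore $\|x\|^2\le\theta\|x\|_1^2$. □

### 4.2 | Tensor powers

In case (a), Lemmas 4 and 5 separate the values of $\|x\|_1^2/\|x\|^2$ by the factor $q/\Lambda$, using $q^2$ principal variables. However, there are far more auxiliary variables. The next construction raises the gap and the number of principal variables to the power $t$, while the number of auxiliary variables enters only to the first power.

Let $X\ge0$ be a tensor with $t$ indices, each ranging over the $qm$ principal indices. A *fiber* $X_\varphi$ is obtained by fixing all indices but one. Attach to each fiber its own vector $Z_\varphi\ge0$, and impose the system of Section 4.1 on

$$(X_\varphi,\,BZ_\varphi),\qquad B=t\nu^3(qm)^t.$$

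Write these equations as $Eu=0$, where $u=(X,Z)\in\mathbb R^n_+$ and $E$ is an integer matrix. There are $t(qm)^{t-1}$ fibers, so

$$(qm)^t\le n\le2t\nu^3(qm)^t\le\nu^4(qm)^t\le q^{(\alpha+2\varepsilon)t}. \tag{15}$$

**Lemma 6.** *If $G$ has a $k$-clique, then some $u\ge0$ satisfies*

$$Eu=0,\qquad\|u\|^2\ge m^t,\qquad\mathbf 1^Tu\le2m^t.$$

*If $G$ has no $k$-clique and (3) holds, then every $u\ge0$ satisfies*

$$\|u\|\le2\theta^{t/2}\,\mathbf 1^Tu+3qm\|Eu\|_1. \tag{16}$$

*Proof.* Each entry of $X$ lies in $t$ fibers. Summing (11) over the fibers gives

$$\|Z\|_1\le(qm)^{-t}\big(\|X\|_1+\|Eu\|_1\big). \tag{17}$$

In the first case, take $(x,z)$ from Lemma 4 and put $X=x^{\otimes t}$. Every fiber equals $x$ or $0$, and we set $Z_\varphi=z/B$ or $0$ accordingly. Then $Eu=0$ and $\|X\|^2=\|X\|_1=m^t$. By (17), $\|Z\|_1\le1$.

In the second case, let $X^{(j)}$ be $X$ summed over its last $t-j$ indices. Thus $X^{(t)}=X$ and $X^{(0)}=\|X\|_1$. Let $\delta_j$ be the total residual of the fibers in direction $j$.

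Each fiber of $X^{(j)}$ in direction $j$ is a sum of fibers of $X$ in that direction. Pair it with the sum of their vectors $BZ_\varphi$. By subadditivity, the residuals of all these pairs add up to at most $\delta_j$. Moreover, the $\ell_1$ norms of these fibers are the entries of $X^{(j-1)}$. Applying (12) to each of them and using the triangle inequality, we obtain

$$\|X^{(j)}\|\le\sqrt\theta\,\|X^{(j-1)}\|+2qm\,\delta_j.$$

Since $\theta\le1$, iteration gives

$$\|X\|\le\theta^{t/2}\|X\|_1+2qm\|Eu\|_1.$$

Adding (17) and using $(qm)^{-t}\le\theta^{t/2}$ proves (16). □

### 4.3 | The lower bound

**Theorem 3.** *Fix $\varepsilon>0$. Consider the least Pareto eigenvalue $\mu$ of symmetric positive definite integer matrices of order $n$ whose entries have modulus at most $n^{12}$.*

*(a) If a randomized polynomial-time algorithm approximates $\mu$ within $n^{1/2-\varepsilon}$, then $k$-Clique has a randomized fixed-parameter algorithm.*

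*(b) If a deterministic polynomial-time algorithm approximates $\mu$ within $n^{1/3-\varepsilon}$, then $\mathrm{FPT}=\mathrm W[1]$.*

*Proof.* We may take $\varepsilon$ rational and less than $1/3$. Use the corresponding case of Lemma 1. Let $p_E$ be the number of rows of $E$, and define

$$M=I+\mathbf 1\mathbf 1^T+3p_E(qm)^{t+2}E^TE. \tag{18}$$

This is a symmetric positive definite integer matrix. Since $\nu^4\le q^t\le n$, we have $p_E\le n^2$, and the entries of $E$ have modulus at most $B\le n^2$. Also $(qm)^{t+2}\le n^3$. The entries of $M$ therefore have modulus at most $2+3n^{11}\le n^{12}$.

If $G$ has a $k$-clique, the vector of Lemma 6 gives

$$\mu\le1+4m^t\le5m^t.$$

Suppose that $G$ has no $k$-clique and (3) holds. Squaring (16) and using $\theta^t\ge(qm)^{-t}$, we find for all $u\ge0$ that

$$\|u\|^2\le8\theta^t(\mathbf 1^Tu)^2+18(qm)^2p_E\|Eu\|^2\le8\theta^t\,u^TMu.$$

Hence

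$$\mu\ge\tfrac18\,m^t(q/\Lambda)^t.$$

By (6) and (15), the ratio of the two bounds satisfies

$$\frac{(q/\Lambda)^t}{40}>\frac{(q/\Lambda)^t}{100}>q^{(1-\varepsilon)t}\ge n^{(1-\varepsilon)/(\alpha+2\varepsilon)}\ge n^{1/\alpha-\varepsilon}. \tag{19}$$

An approximation within $n^{1/\alpha-\varepsilon}$ thus decides whether $G$ has a $k$-clique. In case (a), the answer is correct with probability at least $0.9\cdot\frac23=0.6$, which repetition improves. In case (b), it is always correct.

It remains to bound the running time. Since $t\le5\ell/\varepsilon$, (15) gives $n\le\nu^{20/\varepsilon}$. The choice of $q$ gives

$$\nu\le\max\{(2q_0)^\ell,\ 2^\ell|G|\}.$$

The fields, the characters, and $M$ can be constructed in time polynomial in $n$. The total time is $c(k)|G|^{O(1/\varepsilon)}$, with an exponent independent of $k$. □

## 5 | APPLICATIONS

**Decay rates.** Consider the complementarity system studied by Seeger,[1]

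$$u(t)\in K,\qquad\dot u(t)-Au(t)\in K^*,\qquad\langle u(t),\dot u(t)-Au(t)\rangle=0,$$

with $A=-M$ symmetric negative definite. Along an absolutely continuous solution,

$$\frac{d}{dt}\|u\|^2=-2u^TMu\le-2\mu\|u\|^2$$

almost everywhere. Equality holds for the solution $e^{-\mu t}x$, where $x$ minimizes (2). Hence $\mu$ is the exact worst-case decay rate, and Theorems 1–3, under their respective hypotheses, apply to it.

**Norm maximization.** For convex bodies given by oracles, the best approximation factor for the largest Euclidean norm has order $\sqrt{n/\log n}$.[9] For explicit polytopes with polynomially many inequalities, the exponent is halved.

**Corollary 1.** *Let $P\subset\mathbb R^n$ be a full-dimensional polytope given by $p$ rational inequalities, and let $\varrho=\max_{y\in P}\|y\|$.*

*(a) The number $\varrho$ can be approximated within $O((n\log p)^{1/4})$ in deterministic polynomial time.*

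*(b) Unless $k$-Clique has a randomized fixed-parameter algorithm, for no fixed $\varepsilon>0$ can it be approximated within $n^{1/4-\varepsilon}$ in polynomial time, even if $p\le n^3$.*

*Proof.* (a) Write $P=\{y:Dy\le d\}$. Linear programming gives $c=\max_{y\in P}\|y\|_\infty$, and $c\le\varrho\le nc$. Apply Theorem 2 to

$$K=\{(y,s):cDy\le sd,\ s\ge0\},\qquad M=c^{-2}\operatorname{diag}(n^{-2}I,\,1).$$

The cone consists of the nonnegative multiples of the points $(y,c)$ with $y\in P$, and these points satisfy $1\le\|(y,c)\|_M^2\le2$. Thus $\varrho^2/2\le1/\mu\le2\varrho^2$.

(b) With the notation of Section 4 and $\alpha=2$, take

$$P=\big\{u\ge0:\ \mathbf 1^Tu\le1,\ \|Eu\|_\infty\le p_E^{-1}(qm)^{-t-1}\big\}.$$

This polytope is full-dimensional and has at most $n^3$ inequalities. By Lemma 6, a clique gives $\varrho\ge m^{-t/2}/2$. If there is no clique and (3) holds, then $\varrho\le5\theta^{t/2}$. By (19), the ratio $(q/\Lambda)^{t/2}/10$ exceeds $n^{1/4-\varepsilon/2}$. The proof ends as for Theorem 3. □

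## 6 | CONCLUSION

For symmetric positive definite matrices, single ICPIM steps from $n+1$ fixed vectors approximate the least Pareto eigenvalue within $\sqrt n$. Unless $k$-Clique has a randomized fixed-parameter algorithm, no polynomial-time method improves the exponent, whatever shifts, starting vectors, or relaxations it uses. The same exponent is attainable on polyhedral cones with nonempty interior and polynomially many inequalities.

Two questions remain. We do not know whether the lower bound follows from $\mathrm P\ne\mathrm{NP}$ alone. Also, our deterministic reduction gives only the exponent $1/3$. An explicit family of characters with the parameters of Lemma 1(a) would raise it to $1/2$.
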